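\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\qedsymbol}{\hfill $\blacksquare$}
\newcommand{\oa}{\textsc{oa}}
\newcommand{\opt}{\textsc{opt}}
\newcommand{\alg}{\textsc{alg}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{The Optimal Competitive Ratio for Electric Vehicle Charging with Time-Dependent Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinated charging of electric vehicles is a speed scaling problem in which every job has its own speed limit. Winschermann et al.\ proved that Optimal Available is $\alpha^\alpha$-competitive for minimizing the integral of the $\alpha$-th power of the aggregated speed.

We improve this ratio for every $\alpha>1$, and we allow each speed limit to vary over time. For this model we determine the optimal competitive ratio $C_\alpha$ exactly: a deterministic online algorithm attains it, and no randomized algorithm does better. The constant is given by an explicit one-parameter formula. It satisfies $C_2<2.67$ (numerically, $C_2\approx2.54$) and $C_3<10.9$, compared with the previous ratios $4$ and $27$, and $C_\alpha^{1/\alpha}\sim\alpha/\ln\alpha$. The algorithm is obtained by a minimax argument and is not claimed to be efficient.
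\end{abstract}

\section{Introduction}
The operator of a parking lot has to charge each electric vehicle (EV) before it leaves, without knowing which vehicles are still to come. Since losses grow faster than linearly in the total power, the operator aims for a flat power profile. Each vehicle accepts only a limited power. This limit may change during its stay, for instance when the vehicle is booked for a trip in the middle of the day.

Without such limits, this is the speed scaling problem of Yao, Demers and Shenker \cite{yds}, in which speed $s$ costs $s^\alpha$ per unit of time. Their algorithm Optimal Available (\oa) always follows a plan that would be optimal if nothing else arrived. Its competitive ratio is $\alpha^\alpha$ \cite{bkp}. Better ratios are obtained by working ahead \cite{bkp,qoa}, but these algorithms give all speed to the job with the earliest deadline, which speed limits forbid.

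Winschermann, Antoniadis, Gerards, Hoogsteen and Hurink \cite{src} study constant job-specific speed limits. They solve the offline problem exactly and prove that \oa\ remains $\alpha^\alpha$-competitive. The same ratio is known for greedy fractional assignment of jobs upon arrival \cite{gkp}. The only smaller ratio that we know to have been published for speed limits is $2.39$, stated by Tang, Bi and Zhang \cite{orchard} for $\alpha=2$ and constant limits. Section~\ref{sec:num} explains why we doubt that this bound holds for their algorithm.

We improve the online theorem of \cite{src}. With $C_\alpha$ as in Definition~\ref{def:C}, our contributions are the following.
\begin{itemize}
\item For every $\alpha>1$ there is a deterministic $C_\alpha$-competitive algorithm, even for time-dependent speed limits (Theorem~\ref{thm:upper}).
\item We have $C_\alpha<\alpha^\alpha$ for all $\alpha>1$, and the gain is a factor $((1+o(1))\ln\alpha)^\alpha$ as $\alpha\to\infty$ (Lemma~\ref{lem:const}).
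\item For time-dependent limits, no online algorithm has a smaller ratio, even with randomization (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bound is an existence result and does not come with a polynomial-time implementation. It applies to constant limits, but we do not claim that it is tight for them.

The proofs use several known ideas. We pass to random inputs by the minimax principle \cite{yao} and treat marginal costs as prices, as in primal-dual analyses \cite{gkp}. We compare an online buyer with a clairvoyant one, as in prophet inequalities \cite{ks}. Running maxima of forecasts are controlled by an Az\'ema--Yor martingale \cite{ay}, the one behind the pathwise proof of Doob's inequality \cite{doob}. Representing a process by expected future extrema is the subject of \cite{bek}. What we add is a specific inflation of the prices, a purchasing rule that matches it under speed limits, and instances on which it is best possible.

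Section~\ref{sec:problem} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:num} evaluates the constant, and Section~\ref{sec:concl} concludes.

\section{Problem statement}\label{sec:problem}
An instance is a finite list of jobs, ordered by release time. Job $j$ has a workload $p_j$, a release time $r_j$, a deadline $d_j$ and a speed limit $\ell_j(t)\ge0$. The limit is a right-continuous step function with finitely many steps. It vanishes outside $[r_j,d_j)$ and satisfies $\int\ell_j\ge p_j$. The problem DSL of \cite{src} is the case in which $\ell_j$ is constant on $[r_j,d_j)$.

\begin{defn}
A schedule $s=(s_j)$ is \emph{feasible} if $0\le s_j\le\ell_j$ and $\int s_j=p_j$ for all $j$. Its \emph{energy} is
\[
E(s)=\int_0^\infty\Big(\sum_j s_j(t)\Big)^\alpha dt .
\]
\end{defn}

We write $\opt$ for the minimum energy of an instance. An \emph{online algorithm} assigns a feasible schedule to every instance, such that $s(t)$ depends only on the jobs released by time $t$. All data of a job, including the function $\ell_j$, become known at its release. The algorithm is \emph{$C$-competitive} if its energy $\alg$ is at most $C\cdot\opt$ on every instance. For randomized algorithms we use the expected energy on a fixed instance.

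\section{Online scheduling}\label{sec:upper}
We first define the constant. We then show that a job facing random prices can pay as little online as a clairvoyant job pays at suitably inflated prices. The competitive ratio follows by taking marginal costs as prices.

\subsection{Preliminaries}
Let $\beta=\alpha/(\alpha-1)$. For a parameter $\kappa\in(0,1)$, put $\gamma=\kappa^{\beta-1}$ and
\[
f(z)=\big(z^\beta+\gamma(\beta-1-\beta z)\big)^{1/\beta}.
\]
The expression in parentheses is strictly convex on $[0,\infty)$. Its minimum is $\gamma(\beta-1)(1-\kappa)>0$, attained at $z=\kappa$. Hence $f$ increases on $[\kappa,1]$ from $k:=f(\kappa)$ to $K:=f(1)<1$.

\begin{defn}\label{def:C}
For $z\in[\kappa,1]$ let
\begin{align*}
Q(z)&=\exp\Big(-\int_\kappa^z\frac{f'(t)}{(1-t)f(t)}\,dt\Big),\\
P(\kappa)&=k+\int_\kappa^1 f'(z)Q(z)\,dz .
\end{align*}
We define $C_\alpha=\big(\max_{0<\kappa<1}P(\kappa)\big)^{-\alpha}$.
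\end{defn}

Differentiation gives
\begin{equation}\label{eq:f}
f^{\beta-1}\,(f-zf')=\gamma(\beta-1)(1-z).
\end{equation}
In particular $f'(1)=f(1)$, so the integrand in
\begin{equation}\label{eq:Q}
Q(z)=\frac{1-z}{1-\kappa}\exp\int_\kappa^z\frac{1-f'(t)/f(t)}{1-t}\,dt
\end{equation}
is smooth in $(\kappa,t)$, also at $t=1$. Thus $Q(1)=0$, and $P$ is a smooth function of $\kappa$.

\begin{lem}\label{lem:const}
For every $\kappa$,
\begin{equation}\label{eq:bounds}
\frac{kK}{K-k}\ln\frac Kk\le P(\kappa)\le k\Big(1+\ln\frac Kk\Big).
\end{equation}
The maximum of $P$ is attained, $C_\alpha<\alpha^\alpha$, and $C_\alpha^{1/\alpha}\sim\alpha/\ln\alpha$ as $\alpha\to\infty$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:const}:}
By \eqref{eq:f}, $f(z)/z$ decreases, so $0\le z\le f(z)/K$. Inserting this in the definition of $Q$ gives
\[
\frac{k(K-f)}{f(K-k)}\le Q\le\frac kf ,
\]
and integration gives \eqref{eq:bounds}. As $\kappa$ tends to $0$ or $1$, we have $k\to0$ and hence $P\to0$. So the maximum is attained.

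The largest value of $k$ is $1/\alpha$, taken at $\kappa=1/\alpha$. Therefore $1/\alpha<\max P\le(1+\ln\alpha)/\alpha$. For large $\alpha$, choose $\gamma=1-1/\ln\alpha$. Then $k\sim1/\alpha$ and $K\sim1/\ln\alpha$, and \eqref{eq:bounds} yields $P\sim(\ln\alpha)/\alpha$.
\qedsymbol

From now on $\kappa$ is a maximizer and $P=P(\kappa)$. For $0<x\le y$ define
\begin{align*}
\psi(x,y)&=y\,f(\max\{x/y,\kappa\}),\\
u(x,y)&=y^{\beta-1}\big((\beta-1)y-\beta x\big).
\end{align*}
We use $\psi(x,y)$ as the inflated version of a price $x$ whose forecast has at some time been as high as $y$. We have $ky\le\psi\le Ky$ and
\begin{equation}\label{eq:psi}
\psi(x,y)^\beta\le x^\beta+\gamma\,u(x,y),
\end{equation}
with equality if $x\ge\kappa y$. These facts hold for every value of the parameter.

\begin{lem}\label{lem:doob}
Let $X$ be a bounded continuous martingale that is bounded below by a positive constant, and let $Y$ be its running maximum. Then $\Ex\,\psi(X_t,Y_t)^\beta\le\Ex X_t^\beta$.
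\end{lem}
\textit{Proof of Lemma~\ref{lem:doob}:}
The function $u$ is affine in $x$, and $\partial_yu$ vanishes for $x=y$. Since $Y$ grows only when $X=Y$, It\^o's formula gives $u(X_t,Y_t)=-X_0^\beta-\beta\int_0^tY^{\beta-1}dX$. This has negative expectation, and \eqref{eq:psi} completes the proof.
\qedsymbol

Our purchasing rule is a mixture of simple rules, whose weights we define next. Let $g=Qf/(1-z)$. By \eqref{eq:Q}, $g$ is smooth and positive on $[\kappa,1]$, and by \eqref{eq:f},
\[
g'=g\,\frac{f-zf'}{(1-z)f}\ge0 .
\]
Let $\mu$ be the measure on $[\kappa,1]$ with $\mu([\kappa,z])=g(z)$. Its only atom is at $\kappa$ and has mass $k/(1-\kappa)$. Put $b(\kappa)=\kappa/k$, and $b(z)=1/f(z)$ for $z>\kappa$. Since $(zg/f)'=g'/f$,
\begin{equation}\label{eq:b}
\int_{[\kappa,t)}b\,d\mu=\frac{t\,g(t)}{f(t)}\qquad(\kappa<t\le1).
\end{equation}

A \emph{layer} is a pair $(a,z)$ with $a>0$ and $z\in[\kappa,1]$. Its \emph{range} is $[a/K,\,a/f(z))$ and its \emph{budget} is $a\,b(z)$. Layers are weighted by $d\nu=a^{-1}da\,d\mu(z)$.

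\begin{lem}\label{lem:layers}
Let $\Lambda_y$ be the set of layers whose range contains $y>0$. Then $\nu(\Lambda_y)=P$ and $\int_{\Lambda_y}a\,b(z)\,d\nu=ky$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:layers}:}
Substitute $a=yf(t)$ with $t\in(\kappa,1]$. The range contains $y$ exactly if $z<t$. Hence
\[
\nu(\Lambda_y)=\int_\kappa^1\frac{gf'}{f}\,dt=-\int_\kappa^1fQ'\,dt=P .
\]
By \eqref{eq:b}, the second integral equals $y\int_\kappa^1 t\,gf'/f\,dt=y\,(P-\int_\kappa^1Qf'\,dt)=ky$.
\qedsymbol

\subsection{Scheduling one job against random prices}
Consider intervals $1,\dots,m$ and an auxiliary continuous clock, on which interval $i$ \emph{expires} at time $i$. The price forecast $X_i$ of interval $i$ is a martingale as in Lemma~\ref{lem:doob}. All $X_i$ are martingales in one common filtration, and they may be dependent. Put
\[
\pi_i=X_i(i),\quad Y_i=\max_{t\le i}X_i(t),\quad\psi_i=\psi(\pi_i,Y_i).
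\]
A job arrives at an integer clock time $h$. Its workload $p$ and its capacities $c_i\ge0$, $i\ge h$, are bounded and known at that time, and $\sum_ic_i\ge p$. An \emph{allocation} is a vector $x$ with $0\le x_i\le c_i$ and $\sum_ix_i=p$. Let $U$ be the minimum of $\sum_i\psi_ix_i$ over all allocations, chosen with hindsight.

\begin{lem}\label{lem:job}
There is an allocation $x$ such that each $x_i$ is determined at clock time $i$ and $\Ex\sum_i\pi_ix_i\le\Ex U/P$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:job}:}
Write $c(\cdot)$ for the total capacity of a set of intervals. Let $Y_i^0=\max_{t\le h}X_i(t)$ and $R(y)=\min\{p,\,c(\{i:Y_i^0<y\})\}$. Filling the cheapest intervals first shows that
\begin{equation}\label{eq:U}
U=\int_0^\infty\big(p-c(\{i:\psi_i<a\})\big)^+da .
\end{equation}

\emph{The rule of one layer.}
Let $(a,z)$ have range $[A,B)$. Its \emph{demand} is $n_{a,z}=R(B)-R(A)$. Initially, the intervals with $Y_i^0\in[A,B)$ are \emph{open}. Their capacity is at least the demand.

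An open interval \emph{closes} when its forecast reaches $B$ or when it expires, whichever happens first. Simultaneous closings are handled in order of index. Let $\xi_i^{a,z}\le B$ be the forecast at closing. The interval is \emph{cheap} if it closes by expiry with $Y_i<B$ and $\psi_i<a$.

When $i$ closes, let $\delta$ be the remaining demand and $c'$ the capacity of the other open intervals. The layer buys
\[
x_i^{a,z}=\begin{cases}\min\{\delta,c_i\}&\text{if $i$ is cheap,}\\(\delta-c')^+&\text{otherwise.}\end{cases}
\]
The remaining demand never exceeds the open capacity, so the layer buys exactly $n_{a,z}$ in total. We call the layer \emph{saturated} when the two are equal. A saturated layer stays saturated and buys all open intervals in full. A positive purchase from an interval that is not cheap leaves the layer saturated.

\emph{The mixture.}
Let $x_i=P^{-1}\int x_i^{a,z}d\nu$. Interval $i$ is used only by layers whose range contains $Y_i^0$, so $x_i\le c_i$ by Lemma~\ref{lem:layers}. The demand of a layer is the $dR$-measure of its range, and $dR$ has total mass $p$. The same lemma therefore gives $\sum_ix_i=p$ and
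\begin{equation}\label{eq:budget}
\int a\,b(z)\,n_{a,z}\,d\nu=k\!\int y\,dR=\int_0^\infty\!\big(p-R(a/k)\big)\,da .
\end{equation}

\emph{Spending above the budget.}
Fix $a$ and call $(a,\kappa)$ the \emph{base layer}. Let $n$ be its demand, $D$ its set of cheap intervals, and $e_a$ the amount it buys outside $D$. Define
\[
\Delta_i=\frac1a\int x_i^{a,z}\big(\xi_i^{a,z}-a\,b(z)\big)\,d\mu(z).
\]
We claim that
\begin{equation}\label{eq:excess}
\sum_i\Delta_i\le e_a .
\end{equation}
For $z>\kappa$ the budget equals $B$, so the integrand is nonpositive. The atom contributes at most $x_i^{a,\kappa}$, because $\xi_i^{a,\kappa}\le a/k$. It remains to show $\Delta_i\le0$ for $i\in D$.

For such $i$ we have $a/K\le Y_i<a/k$, so $a=Y_if(t)$ for some $t\in(\kappa,1]$. From $\psi_i<a$ we get $\pi_i<tY_i=at/f(t)$. Moreover, $i$ is cheap in every layer $(a,z)$ with $z<t$.

Each of these layers buys at least $x_i^{a,\kappa}$ from $i$. This is clear if the layer is saturated when $i$ closes. Otherwise it was not saturated initially, so $R(B)=p$ and its demand is also $n$. So far it has bought only from cheap intervals, and these belong to $D$. Its remaining demand is thus at least $(n-c(\{i'\in D:i'<i\}))^+$. The remaining demand of the base layer is at most this number, which proves the assertion.

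Using the sign of the integrand for $z>\kappa$, and then \eqref{eq:b}, we obtain
\begin{align*}
\Delta_i&\le\frac{x_i^{a,\kappa}}a\int_{[\kappa,t)}\big(\pi_i-a\,b(z)\big)\,d\mu\\
&=\frac{x_i^{a,\kappa}g(t)}a\Big(\pi_i-\frac{at}{f(t)}\Big)\le0 .
\end{align*}
This proves \eqref{eq:excess}.

\emph{Comparison with hindsight.}
If $e_a>0$, the base layer buys all of $D$ in full. Indeed, before its first purchase outside $D$ it has demand left, and afterwards it is saturated. Hence $e_a\le(n-c(D))^+$. We deduce that
\begin{equation}\label{eq:level}
p-R(a/k)+e_a\le\big(p-c(\{i:\psi_i<a\})\big)^+ .
\end{equation}
If $R(a/K)=p$, the left side is zero. Otherwise, $c(\{i:\psi_i<a\})\le R(a/K)+c(D)$, because $\psi_i<a$ implies $Y_i<a/k$. If now $R(a/k)=p$, then $n=p-R(a/K)$ and \eqref{eq:level} follows. If $R(a/k)<p$, then $n$ is the whole initial open capacity, so $n\ge c(D)$. The left side is then at most $p-R(a/K)-c(D)$, and \eqref{eq:level} follows again.

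Together, \eqref{eq:U}--\eqref{eq:level} give $\int\sum_i\xi_i^{a,z}x_i^{a,z}\,d\nu\le U$ for every outcome. Each purchase is determined at its closing time, so optional stopping gives $\Ex[\pi_ix_i^{a,z}]=\Ex[\xi_i^{a,z}x_i^{a,z}]$. The lemma follows by integrating over the layers.
\qedsymbol

\subsection{Competitive analysis}
\begin{lem}\label{lem:bayes}
For every distribution on finitely many instances there is an online algorithm for these instances with $\Ex\,\alg\le C_\alpha\,\Ex\,\opt$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:bayes}:}
Cut the time axis at all release times, deadlines and steps of limits that occur in these instances. This gives atomic intervals $M_1,\dots,M_m$. By Jensen's inequality we may restrict all schedules to be constant on them.

Let \emph{batch} $i$ be the list of jobs released at the start of $M_i$. An online algorithm specifies the work $x_{ij}$ of job $j$ in $M_i$ as a function of batches $1,\dots,i$, subject to $0\le x_{ij}\le\int_{M_i}\ell_j$ and $\sum_ix_{ij}=p_j$. These algorithms form a nonempty polytope. Choose one that minimizes $\Ex\,\alg$. Let $v_i$ be its aggregated speed in $M_i$, and set $\pi_i=v_i^{\alpha-1}$. By first-order optimality, every online algorithm $\bar x$ satisfies
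\begin{equation}\label{eq:foc}
\Ex\,\alg=\Ex\sum_{i,j}\pi_ix_{ij}\le\Ex\sum_{i,j}\pi_i\bar x_{ij}.
\end{equation}

To obtain continuous forecasts, we generate batch $i$ during the clock interval $[i-1,i]$ by a bounded number of yes/no questions. A question with conditional probability $w$ is answered by a fresh Brownian motion, started at $w$ and stopped in $\{0,1\}$. Its time axis is compressed into a finite part of the clock interval. Fix $\varepsilon>0$, and let $X_i(t)$ be the conditional expectation of $\pi_i+\varepsilon$ at clock time $t$. It is an affine function of the current Brownian motion, and hence continuous.

Apply Lemma~\ref{lem:job} to every job, with $c_i=\int_{M_i}\ell_j$. Let $\bar x_{ij}$ be the conditional expectation of the resulting allocation given the instance. Given batches $1,\dots,i$, the later batches are independent of everything observed up to clock time $i$. Therefore $\bar x$ is an online algorithm. Averaging does not change the expected cost, because $\pi_i$ is a function of the instance.

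Let $o_i$ be the optimal offline speed in $M_i$. The offline schedule provides an allocation for each job. By \eqref{eq:foc}, Lemma~\ref{lem:job}, H\"older's inequality and Lemma~\ref{lem:doob},
\begin{align*}
P\,\Ex\,\alg&\le\Ex\sum_i|M_i|\,\psi_io_i\\
&\le\Big(\Ex\sum_i|M_i|(\pi_i+\varepsilon)^\beta\Big)^{1/\beta}(\Ex\,\opt)^{1/\alpha}.
\end{align*}
Since $\pi_i^\beta=v_i^\alpha$, the first factor tends to $(\Ex\,\alg)^{1/\beta}$ as $\varepsilon\to0$. Rearranging proves the lemma.
\qedsymbol

\begin{thm}[Upper bound]\label{thm:upper}
For every $\alpha>1$ there is a deterministic $C_\alpha$-competitive online algorithm for time-dependent job-specific speed limits, and in particular for DSL.
\end{thm}
\textit{Proof of Theorem~\ref{thm:upper}:}
Fix a finite set of instances. The quantity $\Ex[\alg-C_\alpha\opt]$ is linear in the distribution, and it is convex and continuous on the polytope of online algorithms. By Lemma~\ref{lem:bayes} and the minimax theorem, one algorithm is $C_\alpha$-competitive on the whole set.

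For an arbitrary instance $I$, let $S_I$ be the set of its feasible schedules with energy at most $C_\alpha\opt$. This set is closed, bounded and convex in a finite power of $L^\alpha$, so it is weakly compact. On $\prod_IS_I$ we impose the following closed conditions: if two instances have the same jobs released before time $t$, their schedules agree almost everywhere on $[0,t)$. Any finitely many of these conditions can be met, by the first paragraph. By Tychonoff's theorem, all of them can be met.

Finally, replace $s_j(t)$ by the minimum of $\ell_j(t)$ and $\limsup_{h\downarrow0}h^{-1}\int_{t-h}^ts_j$. This changes the schedule only on a null set, and makes $s(t)$ depend only on the jobs released by time $t$.
\qedsymbol

On a finite set of instances, such as those with a bounded number of jobs and bounded integer data, the algorithm is the solution of a finite convex program.

\section{Lower bound}\label{sec:lower}
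We construct a price process on which the inequalities above are almost tight. We then choose workloads for which the inflated prices are the offline marginal costs. In the final instance many copies of the process share time slots, so that an online algorithm cannot tell which copies it should serve early.

\subsection{The price process}
Fix an integer $L\ge1$ and let $\lambda=(K/k)^{1/L}$. Define $\kappa=z_0<\dots<z_L=1$ by $f(z_l)=k\lambda^l$. Consider a random walk on states $(n,l)$ that starts in $(0,L)$. We call $n$ the \emph{epoch}. From $(n,l)$ with $l\ge1$, the walk moves to $(n,l-1)$ with probability $(\lambda-z_l)/(\lambda-z_{l-1})$, and to $(n+1,L)$ otherwise. It stops when $l=0$. A \emph{node} is a state together with the history that led to it.

In state $(n,l)$ we set
\[
X=\lambda^nz_l,\qquad Y=\lambda^n,\qquad\psi=\psi(X,Y)=k\lambda^{n+l},
\]
and $u=u(X,Y)$. Then $X$ is a martingale and \eqref{eq:psi} is an equality. An epoch reaches index $l$ with probability $\rho_l=(\lambda-1)/(\lambda-z_l)$. We put $\rho_l=1$ for $l>L$.

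Among the nodes from the start of epoch $m$ onwards, let $\sigma_m$ be the first one that minimizes $\psi$. It lies in an epoch before $m+L$. Let $q_l>0$ be the probability that $\psi$ never falls below its current value after state $(n,l)$. This probability does not depend on $n$. Define
\[
P_L=\Ex\,\psi(\sigma_0),\qquad J_L=\Ex\,\frac{u(\sigma_0)}{\psi(\sigma_0)^{\beta-1}} .
\]
Let $J_L(n)$ be the latter expectation restricted to the event that $\sigma_0$ lies in an epoch before $n$.

\begin{lem}\label{lem:walk}
As $L\to\infty$, we have $P_L\to P$ and $J_L\to0$. Moreover, $J_L(n)\le J_L^+$ for all $n$ and $L$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:walk}:}
Take any parameter $\tilde\kappa\in(0,1)$ and mark the associated quantities with a tilde, keeping the walk fixed. Let $a\in(\tilde k,\tilde K)$. Only epochs with $a\lambda^{-n}>\tilde k$ can contain a node with $\tilde\psi<a$. Such an epoch contains one exactly if it reaches some $z_l<\zeta_n:=\tilde f^{-1}(a\lambda^{-n})$. Hence
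\[
\Pr[\min\tilde\psi\ge a]\ge\prod_n\Big(1-\frac{\lambda-1}{\lambda-\zeta_n}\Big).
\]
The logarithm of the product is, up to $o(1)$, a Riemann sum with mesh $\ln\lambda$. The product therefore tends to
\[
\exp\Big(-\int_{\tilde k}^a\frac{dv}{v\,(1-\tilde f^{-1}(v))}\Big)=\tilde Q(\tilde f^{-1}(a)).
\]
Integrating over $a$ gives $\liminf_L\Ex\min\tilde\psi\ge P(\tilde\kappa)$. For $\tilde\kappa=\kappa$, the probability equals the product with $\zeta_n$ replaced by the largest $z_l$ below it. The limit is the same, so $P_L\to P$.

By \eqref{eq:psi} and the concavity of $t^{1/\beta}$, every node satisfies
\[
\tilde\psi\le\big(\psi^\beta+(\tilde\gamma-\gamma)u\big)^{1/\beta}\le\psi+\frac{\tilde\gamma-\gamma}{\beta}\,\frac{u}{\psi^{\beta-1}} .
\]
Evaluating at $\sigma_0$ gives $P(\tilde\kappa)-P\le\liminf_L(\tilde\gamma-\gamma)J_L/\beta$. Divide by $|\tilde\gamma-\gamma|$ and let $\tilde\kappa\to\kappa$ from either side. Since $P'(\kappa)=0$, we obtain $J_L\to0$.

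For the last claim, $\sigma_0$ has state $(n,l)$ with probability
\[
a_n(l)=\rho_lq_l\prod_{h=1}^n(1-\rho_{l+h}).
\]
Thus $J_L(n+1)-J_L(n)=\lambda^n\sum_la_n(l)G_l$, where $G_l=(\beta-1-\beta z_l)/f(z_l)^{\beta-1}$. The positive values of $G_l$ precede the nonpositive ones, and $G_L<0$. Passing from $a_n(l)$ to $a_{n+1}(l)$ multiplies by a nonnegative factor that is nonincreasing in $l$. If $\theta$ is this factor at the first $l$ with $G_l\le0$, then $\sum_la_{n+1}(l)G_l\ge\theta\sum_la_n(l)G_l$. So once an increment of $J_L(n)$ is nonnegative, all later ones are. The sequence starts at $0$ and ends at $J_L$, which proves the claim.
\qedsymbol

\subsection{Workloads and durations}
At the start of epoch $m$ we choose a workload $w_m\ge0$, depending on the history. We put $w_m=0$ if the epoch is not reached. Workload $w_m$ is \emph{live} at a node $v$ of epoch $n\ge m$ if $\psi(v)$ is strictly below all earlier values of $\psi$ since the start of epoch $m$. Let $W(v)$ be the total live workload. The \emph{duration} of a node $v$ with state $(n,l)$ is
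\[
\tau(v)=q_lW(v)/\psi(v)^{\beta-1}.
\]
By construction,
\begin{equation}\label{eq:tau}
\Ex\Big[\sum_mw_m\mathbf 1\{\sigma_m=v\}\Bigm|v\text{ is visited}\Big]=\tau(v)\psi(v)^{\beta-1}.
\end{equation}

We choose $w_n$ such that the durations of the nodes visited before epoch $n$, together with those of all $L+1$ nodes of epoch $n$, sum to $1$. Then every complete walk takes time $1$.

This choice is possible. The sum is affine and strictly increasing in $w_n$, so it suffices to show that it is at most $1$ for $w_n=0$. For $n=0$ it is zero, and thus $w_0>0$. Suppose that epoch $n-1$ was left from index $l^*$. The remaining time is then the total duration of the unvisited nodes $(n-1,l)$ with $l<l^*$. For $w_n=0$, nothing is live at $(n,l)$ if $l\ge l^*$. If $l<l^*$, every workload that is live at $(n,l)$ is also live at $(n-1,l)$, where $\psi$ is smaller. Hence $\tau(n,l)\le\tau(n-1,l)$, as required.

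Let $\omega_m=\lambda^m\Ex w_m$ and $\Omega_N=\sum_{m<N}\omega_m$. Let $v_N(t)$ be the node occupied at time $t\in[0,1)$ by the walk that is frozen on entering epoch $N$. For a function $F$ of the nodes, write $\langle F\rangle=\int_0^1\Ex F(v_N(t))\,dt$.

\begin{lem}\label{lem:norm}
For every $\varepsilon>0$ there are $L$ and $N$ such that $P_L\le P+\varepsilon$ and $\langle X^\beta\rangle\le(P+\varepsilon)\Omega_N$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:norm}:}
Let $F$ be homogeneous of degree $\beta$ in $(X,Y)$. From epoch $m$ onwards, the walk is a copy of the whole walk scaled by $\lambda^m$. By \eqref{eq:tau}, the epochs before $N$ therefore contribute
\[
\sum_{m<N}\omega_m\,\Ex\Big[\frac{F(\sigma_0)}{\psi(\sigma_0)^{\beta-1}};\ \sigma_0\text{ before epoch }N-m\Big]
\]
to $\langle F\rangle$. Let $B_N$ be $\lambda^{N\beta}$ times the expected time spent frozen. We use $X^\beta=\psi^\beta-\gamma u\ge0$, $Y\le\psi/k$, $u(y,y)=-y^\beta$ and Lemma~\ref{lem:walk} to get
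\begin{align}
\langle X^\beta\rangle&\le(P_L-\gamma J_L)\Omega_N+B_N,\label{eq:X}\\
\langle Y^\beta\rangle&\le k^{-\beta}P_L\Omega_N+B_N,\nonumber\\
\langle u\rangle&\le J_L^+\Omega_N-B_N.\nonumber
\end{align}

It remains to bound $B_N$. Put $\eta=1-\beta(\lambda-1)/(\lambda^\beta-1)\in(0,1)$, which tends to $0$ as $L\to\infty$. In both kinds of step, $u+\eta Y^\beta$ changes by $-\beta Y^{\beta-1}$ times the change of $X$, with $Y$ taken before the step. So $u+\eta Y^\beta$ is a martingale, and it starts at $\eta-1$. The duration of a node is known on entering it, so $v_N(t)$ is reached at a bounded stopping time. Hence $\langle u\rangle+\eta\langle Y^\beta\rangle\ge-1$, and
\[
(1-\eta)B_N\le1+\big(J_L^++\eta k^{-\beta}P_L\big)\Omega_N .
\]

Fix a large $L$. If $\Omega_N\to\infty$, this bounds $\limsup_NB_N/\Omega_N$ by a quantity that vanishes as $L\to\infty$. Otherwise $\omega_m\to0$. Only workloads with $m\ge N-L$ are live in epoch $N$, so the choice of $w_N$ gives
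\[
B_N\le(L+1)k^{1-\beta}\lambda^L\sum_{m=N-L}^N\omega_m\to0,
\]
while $\Omega_N\ge\omega_0>0$. In both cases the lemma follows from \eqref{eq:X} and Lemma~\ref{lem:walk}.
\qedsymbol

\subsection{The instances}
\begin{thm}[Lower bound]\label{thm:lower}
For time-dependent job-specific speed limits, no deterministic or randomized online algorithm is $C$-competitive with $C<C_\alpha$.
\end{thm}
\textit{Proof of Theorem~\ref{thm:lower}:}
Take $L$ and $N$ from Lemma~\ref{lem:norm}, and freeze the walk on entering epoch $N+L$. It then has finitely many outcomes, and each outcome determines $\sigma_m$ for all reached epochs $m<N$. Partition $[0,1)$ into consecutive intervals $M_1,\dots,M_H$ on which the occupied node is constant in every outcome. Let $Z_h$ be the node occupied during $M_h$, and let $Z_{H+1}$ be the whole outcome. Since nodes include their history, $(Z_h)$ is a Markov chain.

\emph{Construction.}
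Take a complete $D$-ary tree of depth $H+1$. For $1\le h\le H$, split $M_h$ into $D^h$ equal \emph{slots}, one for each vertex of depth $h$. Label the vertices at random from the top down. The children of a vertex receive independent labels, drawn from the law of $Z_{h+1}$ given that $Z_h$ is the label of their parent. The children of the root receive independent copies of $Z_1$. In this way every leaf carries a copy of the walk.

For each leaf and each $m<N$ with $w_m>0$ in its walk, release a job when epoch $m$ starts. The job has workload $w_mD^{-H-1}$ and deadline $1$. From its release onwards, its speed limit is a common large constant in the slots of the ancestors of the leaf. Elsewhere the limit is zero. The jobs released before the end of $M_h$ are determined by the labels of depth at most $h$.

\emph{Offline cost.}
Process the job of epoch $m$ while the walk of its leaf occupies $\sigma_m$. Distribute its work over those intervals $M_h$ in proportion to their lengths, and evenly within the available slot. In the slot of a vertex with label $v$, the speed is then the average of
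\[
\frac1{\tau(v)}\sum_{m<N}w_m\mathbf 1\{\sigma_m=v\}
\]
over the leaves below the vertex. Given the label, this is an average of $D$ independent bounded terms, one for each child. By \eqref{eq:tau}, their common mean $o(v)$ is at most $\psi(v)^{\beta-1}$, so $o(v)^{\alpha-1}\le\psi(v)$. As $D\to\infty$, the expected energy tends to
\[
\Ex\sum_v\tau(v)o(v)^\alpha\le\Ex\sum_v\tau(v)o(v)\psi(v)=P_L\Omega_N ,
\]
where the sums run over the visited nodes of positive duration. For large $D$ we thus have $\Ex\,\opt\le(P+2\varepsilon)\Omega_N$.

\emph{Online cost.}
Let $\pi(t)$ be the value of $X$, frozen on entering epoch $N$, at the label of the slot that contains $t$. Then $\Ex\int\pi^\beta=\langle X^\beta\rangle$. Along the ancestors of a fixed leaf, these prices form a martingale when all labels are revealed depth by depth.

The work of an online algorithm in $M_h$ depends only on the labels of depth at most $h$ and on its own random choices. Without changing the expected payment, we may therefore charge all work of a job at the final price of its leaf. Since $w_m$ is fixed at a node with $X=\lambda^m$, the jobs of epoch $m$ pay $\omega_m$ in total. H\"older's inequality gives
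\[
\Omega_N=\Ex\int_0^1\pi(t)\sum_js_j(t)\,dt\le\langle X^\beta\rangle^{1/\beta}(\Ex\,\alg)^{1/\alpha}.
\]
By Lemma~\ref{lem:norm}, $\Ex\,\alg\ge(P+\varepsilon)^{1-\alpha}\Omega_N$. Hence $\Ex\,\alg\ge(P+2\varepsilon)^{-\alpha}\,\Ex\,\opt$, and we let $\varepsilon\to0$.
\qedsymbol

\section{Numerical values}\label{sec:num}
Every $\kappa$ gives an upper bound on $C_\alpha$. Table~\ref{tab} lists the bounds that follow from the closed form in \eqref{eq:bounds}. It also lists approximate values of $P(\kappa)^{-\alpha}$, obtained by Simpson's rule. No proof depends on the approximate values.

\begin{table}[h]
\caption{Upper bounds on the competitive ratio.}\label{tab}
\centering
\begin{tabular}{c|c|c|c}
$\alpha$&\oa\ \cite{src}&Proved by \eqref{eq:bounds}&Quadrature\\\hline
2&4&2.67 ($\kappa=0.35$)&2.54 ($\kappa=0.36$)\\
3&27&10.9 ($\kappa=0.18$)&9.8 ($\kappa=0.18$)
\end{tabular}
\end{table}

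We return to the ratio $2.39$ stated for the algorithm ORCHARD \cite{orchard}. As we recall its definition, it multiplies the total speed of the current \oa\ plan by a constant $q>1$, as far as the limits allow. It shares the surplus among the jobs in proportion to their unused limits.

A rule of this form cannot improve on \oa. Take the instances with a common deadline on which the ratio of \oa\ approaches $\alpha^\alpha$ \cite{bkp}, with limits too large to matter. Add one job at the start whose workload exceeds $q$ times that of all others. Make its deadline so remote that it adds a negligible amount to $\opt$. As its limit tends to infinity, it absorbs the whole surplus. The other jobs then progress as under \oa, while the total speed is $q$ times that of \oa. The ratio approaches $(q\alpha)^\alpha$.

This objection depends on our recollection of the rule. If $2.39$ can be attained for constant limits, it is better than our bound in that one case. Theorems~\ref{thm:upper} and~\ref{thm:lower} are unaffected.

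\section{Conclusion}\label{sec:concl}
The ratio $\alpha^\alpha$ for charging with job-specific speed limits can be improved for every $\alpha>1$. When the limits may depend on time, the best possible ratio is exactly $C_\alpha$, with or without randomization.

Our results do not settle two questions. One is whether $C_\alpha$ can be attained in polynomial time. The other is the exact ratio for constant limits, where the instances of Section~\ref{sec:lower} are not available.

\end{document}
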